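\documentclass[3p, preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\X}{\mathbf X}\newcommand{\Z}{\mathbf Z}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}\newcommand{\psibm}{\bm\psi}
\newcommand{\Rb}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\Hb}{\mathbb H}\newcommand{\Ib}{\mathbb I}\newcommand{\Wb}{\mathbb W}
\newcommand{\Zc}{\mathcal Z}\newcommand{\Bc}{\mathcal B}\newcommand{\Pc}{\mathcal P}
\newcommand{\Sc}{\mathcal S}\newcommand{\Tc}{\mathcal T}\newcommand{\Cc}{\mathcal C}
\newcommand{\Nc}{\mathcal N}
\DeclareMathOperator{\sign}{sign}

\begin{document}

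\begin{frontmatter}
\title{Two bandwidths for conditional Kendall's tau:\\ efficient estimation and the exact smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regression model for conditional Kendall's tau can be fitted by classifying pairs of observations as concordant or discordant. With $p$ covariates, the kernel-weighted likelihood of Derumigny and Fermanian needs smoothness of order $p/2$ to reach the rate $n^{-1/2}$, and it is not efficient in general. We determine how much smoothness the problem itself requires when the density of the covariates and the conditional distribution function are $s$-H\"older in the covariates. The threshold is $s_*=(\sqrt{17}-1)p/8\approx0.39\,p$. Above it, we prove the asymptotic normality of a pairwise likelihood estimator in which nearly tied pairs receive a smaller bandwidth. Its tuning does not depend on $s$, and it attains the semiparametric efficiency bound, which we compute. Below the threshold, no estimator is $\sqrt n$-consistent. The minimax rate is then $n^{-s/(s+p)-s/(2s+p)}$ up to logarithms, and the same method attains it.
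\end{abstract}
\end{frontmatter}

\section{Introduction}

Rank-based measures describe the dependence between two variables without reference to their margins; see Nelsen~\cite{nelsen}. Applied to a conditional law, they show how this dependence changes with covariates. Their nonparametric estimation was developed by Gijbels, Veraverbeke and Omelka~\cite{gvo,vog}, and the case of Kendall's tau was studied further in~\cite{dfkernel}.

\medskip

Let $(\X_i,\Z_i)$, $i=1,\dots,n$, be independent copies of $(\X,\Z)\in\Rb^2\times\Rb^p$. Write $P_\z$ for the law of $\X$ given $\Z=\z$, assumed absolutely continuous, and set $W(\x,\x'):=\sign\{(x_1-x_1')(x_2-x_2')\}$. The conditional Kendall's tau is
\[
\tau(\z)=\tau_{1,2|\Z=\z}:=\iint W(\x,\x')\,P_\z(d\x)P_\z(d\x').
\]
We consider the model
\begin{equation}
\tau(\z)=g\big(\psibm(\z)^T\beta^*\big),\qquad \z\in\Zc,
\label{model}
\end{equation}
where $g$ and $\psibm:\Zc\to\Rb^{p'}$ are known. Neither the conditional margins nor the conditional copula are otherwise specified.

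\medskip

Derumigny and Fermanian~\cite{df} observed that this is a classification problem, with labels $W_{(i,j)}:=W(\X_i,\X_j)$. They maximize an $\ell_1$-penalized binary likelihood in which each pair has the weight $h^{-p}K((\Z_i-\Z_j)/h)$. Their main result, Theorem~4, gives a limit law for $n^{1/2}(\hat\beta-\beta^*)$ when $nh^p\to\infty$. With $m$ derivatives in the covariates the bias is $O(h^m)$, so centering at $\beta^*$ also calls for $nh^{2m}\to0$, and hence $m>p/2$. Two-step estimators of $\beta^*$ were studied in~\cite{dfreg,derumigny}, under differentiability of the joint density. Cattaneo, Jansson and Nagasawa~\cite{cjn} recently obtained Gaussian approximations and bias corrections for general convex pairwise estimators, assuming only $h\to0$ and $n^2h^p\to\infty$. Their variance contains a term of order $n^{-2}h^{-p}$, so the parametric rate still needs a bias of order $h^{p/2}$.

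\medskip

We show that the barrier $p/2$ can be lowered, and by exactly how much. Smoothness is imposed on the conditional distribution function, as is customary for conditional copulas~\cite{vog}. The conditional density need not be bounded or continuous. With H\"older exponent $s$, the threshold for $\sqrt n$-consistency is
\[
s_*:=\frac{\sqrt{17}-1}{8}\,p .
\]
For $s>s_*$ we obtain asymptotic normality with the smallest possible variance. For $s<s_*$ we obtain the minimax rate up to logarithms.

\medskip

The idea is to let the bandwidth of a pair depend on its responses. Kendall's tau is quadratic in $P_\z$. Pairs with well separated responses involve the probabilities of a limited number of rectangles, and each rectangle contributes a bias of order $h^{2s}$. The larger bias $h^s$ comes from nearly tied pairs. These are rare, so they can be given a much smaller bandwidth at little cost in variance. A pilot sample decides which pairs are nearly tied.

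\medskip

Several ingredients come from other problems. Second-order bias underlies the threshold $p/4$ for the integrated square of a compactly supported density~\cite{bickelritov,birgemassart}, and we use projection kernels as in Laurent~\cite{laurent}. For densities on all of $\Rb^p$, Goldenshluger and Lepski~\cite[Section~3.6]{gl} showed that the parametric rate is impossible below $p/3$, and left the exact rate open. This is the closest analogue of our phenomenon that we know of. Recent work on variance estimation also goes beyond a single scale~\cite{aronow,dobriban}, but there the obstacle is a rough design. Treating heavy and light elements separately, and hiding the light ones behind the heavy ones, are ideas from distribution testing~\cite{batu}. So is the use of a pilot sample to control the variance of a collision statistic~\cite{dk,nbw}. Our partition of the pairs is a range tree~\cite{bentley}, and our efficient weights follow the principle of optimal instruments~\cite{chamberlain}.

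\medskip

Section~\ref{sec:reg} defines the estimator and gives its rate and limit law. Section~\ref{sec:lower} contains the matching lower bounds. The proofs are in the appendices.

\section{Regression-type approach with two bandwidths}
\label{sec:reg}

We take $\Zc=[0,1]^p$. The function
\[
r(s):=\frac{s}{s+p}+\frac{s}{2s+p}
\]
is increasing. It equals $1/2$ at the positive root of $4s^2+ps-p^2$, which is $s_*$. For a smoothness level $s$, put $t:=\min(s,s_*)$, $r:=r(t)$ and $\nu:=t/(t+p)$. Choose negative powers of two $h_0,h_1,h_2$ such that
\begin{equation}
h_0^p\asymp n^{\nu-1},\qquad h_1^p\asymp n^{2r-2}\log^3n,\qquad h_2^p\asymp n^{2r-2-\nu}\log^6n .
\label{tuning}
\end{equation}
Then $h_2<h_1<h_0$ for large $n$. The scale $h_0$ serves the pilot sample, and $h_1,h_2$ are the two bandwidths. For all $s\ge s_*$ the tuning is the same, with $r=1/2$ and $\nu=(\sqrt{17}-3)/4$.

\medskip

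Let $\Pi_h$ be the orthogonal projection in $L^2(\Zc)$ onto the functions that are polynomials of degree at most $\lfloor s_*\rfloor$ on each dyadic cube of side $h$. Its kernel $K_h(\z,\z')$ is symmetric, and vanishes unless $\z$ and $\z'$ lie in the same cube.

\medskip

The first $n_0:=\lfloor n/\log n\rfloor$ observations form the pilot sample, and $n_1:=n-n_0$. For a dyadic cube $Q$ of side $h_0$, the \emph{pilot points} of $Q$ are the $\X_i$ with $i\le n_0$ and $\Z_i\in Q$. Algorithm~\ref{algo} uses them to divide $\Rb^2\times\Rb^2$ into two symmetric sets.

\begin{algorithm}[htb]
\KwIn{The pilot points of a cube $Q$.}
Start a binary tree of open intervals with the root $\Rb$\;
\While{some leaf $I$ has $k\ge1$ pilot points in $I\times\Rb$}{
Remove from $I$ the first coordinate of rank $\lceil k/2\rceil$ among these points\;
Make the two remaining open intervals the children of $I$\;}
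For $\x,\x'\in\Rb^2$, let $I(\x,\x')$ be the smallest node containing $x_1$ and $x_1'$\;
Call $(\x,\x')$ \emph{separated} if some pilot point in $I(\x,\x')\times\Rb$ has its second coordinate strictly between $x_2$ and $x_2'$, and \emph{tight} otherwise\;
\KwOut{The set $\Sc_Q$ of separated pairs and the set $\Tc_Q$ of tight pairs.}
\caption{Separated and tight pairs.}
\label{algo}
\end{algorithm}

Let $w\ge0$ be a function that is constant on each cube $Q$. For $i,j>n_0$ with $\Z_i\in Q$, set
\[
V_{ij}:=\begin{cases}
w(\Z_i)K_{h_1}(\Z_i,\Z_j)&\text{if }(\X_i,\X_j)\in\Sc_Q,\\
w(\Z_i)K_{h_2}(\Z_i,\Z_j)&\text{if }(\X_i,\X_j)\in\Tc_Q.
\end{cases}
\]
With $\ell_\beta(\delta,\z):=\log\{(1+\delta g(\psibm(\z)^T\beta))/2\}$ for $\delta=\pm1$, define
\begin{equation}
L_n(\beta):=\frac1{n_1(n_1-1)}\sum_{i,j>n_0;\,i\ne j}V_{ij}\,\ell_\beta(W_{(i,j)},\Z_i),
\qquad
\hat\beta\in\arg\max_{\beta\in\Bc}\ L_n(\beta)-\lambda_n|\beta|_1 ,
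\label{estimator}
\end{equation}
where $\Bc$ is the parameter set and $\lambda_n\ge0$. This is the criterion of~\cite{df} with new weights on the pairs.

\medskip

We use two choices of $w$. The first is $w\equiv1$. The second involves the influence function of Kendall's tau and its variance,
\[
\xi(\x,\z):=2\Big\{\int W(\x,\x')P_\z(d\x')-\tau(\z)\Big\},\qquad
\sigma^2(\z):=\int\xi(\x,\z)^2P_\z(d\x).
\]
Let $N_Q$ be the number of pilot points of $Q$, and $\hat f_Q:=N_Q/(n_0h_0^p)$. Define $\hat\tau_Q$ and $\hat\sigma_Q^2$ by replacing $P_\z$ with the empirical law of these points, both being zero if $N_Q=0$. Then set
\begin{equation}
\hat w(\z):=\frac{1-\hat\tau_Q^2}{\hat f_Q\hat\sigma_Q^2+1/\log n},\qquad \z\in Q.
\label{what}
\end{equation}

We denote by $\|\cdot\|_s$ the H\"older norm on $\Zc$ (see~\ref{app:basic}), by $f_\Z$ the density of $\Z$, and by $F(\cdot|\z)$ the distribution function of $P_\z$.

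\medskip

\noindent{\it Regularity assumption R0:} The link $g:\Rb\to(-1,1)$ is infinitely differentiable with $g'>0$. The components of $\psibm$ are linearly independent and have finite $\|\cdot\|_s$ norms. The set $\Bc\subset\Rb^{p'}$ is compact and convex, with nonempty interior.

\medskip

\noindent{\it Regularity assumption R1:} Every $P_\z$ is absolutely continuous, (\ref{model}) holds with $\beta^*$ interior to $\Bc$, and
\[
\|f_\Z\|_s\le L,\qquad \sup_{\x\in\Rb^2}\|F(\x|\cdot)\|_s\le L,\qquad
\lambda_{\min}\Big(\int\psibm\psibm^Tf_\Z^2\Big)\ge1/L .
\]

We assume R0 throughout, and write $\Pc(s,L)$ for the set of laws of $(\X,\Z)$ that satisfy R1. The density $f_\Z$ may vanish.

\begin{example}[Logit and probit]
The links $g(x)=\tanh(x/2)$ and $g(x)=2\Phi(x)-1$ are allowed by R0. If $p\le2$, then $K_h$ is a histogram kernel and $V_{ij}\ge0$, so (\ref{estimator}) is an ordinary weighted logit or probit fit. For larger $p$ some weights are negative. None of our results needs $L_n$ to be concave.
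\end{example}

\begin{example}[Margins and copula]
Let $s\le1$. Every copula is Lipschitz. The condition on $F$ therefore holds as soon as the two conditional margins and the conditional copula are $s$-H\"older in $\z$, uniformly in their other arguments.
\end{example}

\begin{thm}
\label{thm:rate}
Let $w\equiv1$ and $\lambda_n=O(n^{-1/2})$. Uniformly over $\Pc(s,L)$,
\[
|\hat\beta-\beta^*|=\begin{cases}
O_P(n^{-1/2})&\text{if }s>s_*,\\
O_P(n^{-r(s)}\log^4n)&\text{if }0<s\le s_*.
\end{cases}
\]
\end{thm}

For the limit law, set $\dot\tau(\z):=g'(\psibm(\z)^T\beta^*)\psibm(\z)$. For a function $v$ on $\Zc$, define
\[
\Hb_v:=\int\frac{v\,\dot\tau\dot\tau^T}{1-\tau^2}f_\Z,\qquad
\Sigma_v:=\int\frac{v^2\sigma^2\,\dot\tau\dot\tau^T}{(1-\tau^2)^2}f_\Z,\qquad
\Ib:=\int\frac{\dot\tau\dot\tau^T}{\sigma^2}f_\Z .
\]
Under R1, $\sigma^2$ is bounded away from zero (Lemma~\ref{lem:sigma}). If $v=(1-\tau^2)/\sigma^2$, then $\Hb_v=\Sigma_v=\Ib$.

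\begin{thm}
\label{thm:AN}
Let $s>s_*$, $P\in\Pc(s,L)$ and $n^{1/2}\lambda_n\to\mu\in[0,\infty)$. Put $v:=f_\Z$ if $w\equiv1$, and $v:=(1-\tau^2)/\sigma^2$ if $w=\hat w$. Then $n^{1/2}(\hat\beta-\beta^*)$ converges in law to
\begin{equation}
\arg\max_{\uu\in\Rb^{p'}}\ \Wb^T\uu-\frac12\uu^T\Hb_v\uu-\mu\sum_{k:\beta_k^*=0}|u_k|-\mu\sum_{k:\beta^*_k\ne0}\sign(\beta_k^*)u_k,
\qquad \Wb\sim\Nc(0,\Sigma_v).
\label{limit}
\end{equation}
If $w=\hat w$ and $\mu=0$, then
\begin{equation}
n^{1/2}(\hat\beta-\beta^*)=\frac{\Ib^{-1}}{\sqrt n}\sum_{i=1}^n\frac{\dot\tau(\Z_i)\,\xi(\X_i,\Z_i)}{\sigma^2(\Z_i)}+o_P(1)\ \leadsto\ \Nc(0,\Ib^{-1}).
\label{linear}
\end{equation}
In that case we also have $-\ddot L_n(\hat\beta)\to\Ib$ in probability, and $2n\{L_n(\hat\beta)-L_n(\beta^*)\}\leadsto\chi^2_{p'}$.
\end{thm}

With the weights $\hat w$, Wald and likelihood ratio confidence regions can thus be built as if $nL_n$ were a true log-likelihood, although the pairs are dependent.

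\begin{rem}
In the arXiv version of~\cite{df}, the matrix $\Sigma_{\beta^*}$ of Theorem~4 is built from the gradient of the conditional expected log-likelihood. This gradient is zero at $\beta^*$, so that matrix vanishes. The cause is that the score is projected on $\Z_i$ alone. Projecting on $(\X_i,\Z_i)$ gives $\Sigma_v$ with $v=f_\Z$, in agreement with the general formula of~\cite{cjn}. We compare our results with this corrected statement. The smoothness assumptions of~\cite{df} bear on the concordance probability of two draws from $P_\z$ and $P_{\z'}$. Assumption R1 is a primitive condition that makes this probability $s$-H\"older in each argument.
\end{rem}

\section{Lower bounds and conditional Kendall's tau}
\label{sec:lower}

\subsection{The efficiency bound}

The variance in (\ref{linear}) cannot be reduced. In the next theorem we take $s$ non-integer, which can always be arranged by lowering $s$ slightly.

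\begin{thm}
\label{thm:eff}
Let $s>s_*$ be non-integer and $P\in\Pc(s,L)$. There are $L'<\infty$ and laws $P^\uu\in\Pc(s,L')$, defined for $\uu$ near $0$, such that $P^0=P$ and $P^\uu$ has parameter $\beta^*+\uu$. This family is differentiable in quadratic mean at $0$, with score $\dot\tau\xi/\sigma^2$ and information $\Ib$. For all estimators $\tilde\beta_n$ and every loss $l\ge0$ with convex symmetric sublevel sets,
\[
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|\uu|\le A/\sqrt n}\EE_{P^\uu}\,l\big(n^{1/2}(\tilde\beta_n-\beta^*-\uu)\big)\ \ge\ \EE\,l\big(\Nc(0,\Ib^{-1})\big).
\]
If $l$ is bounded and continuous, the estimator in (\ref{linear}) attains equality.
\end{thm}

The gain can be large. If $\psibm\equiv1$ and the conditional copula does not depend on $\z$, the variance for $v=f_\Z$ is $\int f_\Z^3/(\int f_\Z^2)^2$ times the efficient one. This ratio is unbounded over smooth designs.

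\subsection{The smoothness threshold}

\begin{thm}
\label{thm:lower}
Let $0<s\le s_*$, and let $L$ exceed a constant that depends on $p,s,g,\psibm,\Bc$. For every sequence of estimators $\tilde\beta_n$,
\begin{equation}
\liminf_{n\to\infty}\sup_{P\in\Pc(s,L)}\PP_P\Big(|\tilde\beta_n-\beta^*|\ge\frac{n^{-r(s)}}{\log n}\Big)\ge\frac12 .
\label{minimax}
\end{equation}
Moreover, there is a fixed $P\in\Pc(s,L)$ for which the upper limit of the same probability is at least $1/2$. Both statements hold even if $\Z$ is known to be uniform.
\end{thm}

Together with Theorem~\ref{thm:rate}, this identifies the minimax rate up to logarithms. If $s<s_*$, then $r(s)<1/2$, and no estimator is $\sqrt n$-consistent at every law of the class.

\subsection{The case of a single bandwidth}

The improvement from $p/2$ to $s_*$ could not come from a finer analysis of the estimator of~\cite{df}. Take $\psibm\equiv1$ and $\lambda_n=0$, so that $\tau$ is constant. The likelihood equation of~\cite{df} then reads $g(\hat\beta)=\hat\tau_h$, where
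\[
\hat\tau_h:=\frac{\sum_{i\ne j}K((\Z_i-\Z_j)/h)\,W_{(i,j)}}{\sum_{i\ne j}K((\Z_i-\Z_j)/h)} .
\]
We set $\hat\tau_h=0$ if the denominator vanishes.

\begin{prop}
\label{prop:single}
Let $K$ be bounded and compactly supported with $\int K=1$, of any order. Suppose $h\to0$ and $n^2h^p\to\infty$. For every $s>0$ and every sufficiently large $L$, there is $c>0$ such that, for large $n$,
\[
\sup_{P\in\Pc(s,L)}\EE_P(\hat\tau_h-\tau)^2\ \ge\ c\,(h^{2s}+n^{-2}h^{-p})\ \ge\ c\,n^{-4s/(2s+p)} .
\]
\end{prop}

The last quantity is of larger order than $1/n$ whenever $s<p/2$.

\section{Conclusion}

Changing the weights of the pairs improves both the range of validity and the variance of the pairwise likelihood estimator; see Table~\ref{tab}. Under R1, the threshold, the variance and the exponent of the rate are all optimal.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
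& One bandwidth & Two bandwidths\\ \hline
Threshold for the rate $n^{-1/2}$ & $p/2$ & $(\sqrt{17}-1)p/8$\\
Largest $p$ with $s$ above the threshold, $s=1,2,4$ & $1,\ 3,\ 7$ & $2,\ 5,\ 10$\\
Exponent of the rate below the threshold & at most $\frac{2s}{2s+p}$ & $\frac s{s+p}+\frac s{2s+p}$\\
Asymptotic variance when $\mu=0$ & $\Hb_{f_\Z}^{-1}\Sigma_{f_\Z}\Hb_{f_\Z}^{-1}$ & $\Ib^{-1}$
\end{tabular}
\caption{Comparison of the two pairwise likelihood estimators.}
\label{tab}
\end{table}

We have not determined the exact logarithmic factors. In particular, $\sqrt n$-consistency at the single irrational value $s=s_*$ remains open. So does adaptation to an unknown $s<s_*$. The laws in our lower bound have no common bound on their copula densities, and imposing one may lower the threshold.

\appendix

\section{Some basic facts about H\"older classes and rectangles}
\label{app:basic}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p,s,L,g,\psibm,\Bc$ and the constants in (\ref{tuning}). The sample size is assumed large.

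Let $k=\lceil s\rceil-1$. The norm $\|u\|_s$ is the maximum of the sup norms of the derivatives of $u$ of order at most $k$, and of the $(s-k)$-H\"older constants of those of order $k$. Products and compositions with smooth functions map bounded sets to bounded sets. Balls are closed under pointwise limits, and $\|u\|_{s'}\le C\|u\|_s$ for $s'<s$.

A \emph{rectangle} is a product of two intervals, possibly unbounded or degenerate. Put $G_\z:=f_\Z(\z)P_\z$. By R1, every rectangle $R$ satisfies
\begin{equation}
\|\z\mapsto P_\z(R)\|_s+\|\z\mapsto G_\z(R)\|_s\le C.
\label{rect}
\end{equation}
In Theorems~\ref{thm:rate} and~\ref{thm:AN} we may assume $s\le\lfloor s_*\rfloor+1$, since the latter number exceeds $s_*$. Scaling and Taylor's formula then give
\begin{equation}
|K_h|\le Ch^{-p},\qquad \|u-\Pi_hu\|_\infty\le C\|u\|_sh^s.
\label{proj}
\end{equation}

For a signed measure $\pi$ on $\Rb^2$, set $\|\pi\|_\square:=\sup_R|\pi(R)|$. Call $\Psi(\x_1,\dots,\x_q)$ \emph{elementary} if it is a product of a bounded number of factors $W(\x_a,\x_b)$ and $\mathbf 1_R(\x_a)$. In each variable, $\Psi$ is a linear combination of a bounded number of indicators of rectangles, with bounded coefficients. Integrating first in $\x_a$ gives, for any $a$,
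\begin{equation}
\Big|\int\Psi\,d\pi_1\cdots d\pi_q\Big|\le C\|\pi_a\|_\square\prod_{b\ne a}\|\pi_b\|_{TV}.
\label{elem}
\end{equation}
Since $\sigma^2=4\int W(\x,\x')W(\x,\x'')\,dP_\z^{\otimes3}-4\tau^2$, both $\tau$ and $\sigma^2$ are Lipschitz functionals of a probability measure for $\|\cdot\|_\square$.

The positivity in the next lemma is due to Pinelis~\cite{pinelis}. We include a short argument for our case.

\begin{lem}
\label{lem:sigma}
Under R1, $\sigma^2$ is continuous and positive on $\Zc$.
\end{lem}

\begin{proof}
Continuity follows from (\ref{rect}) and (\ref{elem}). Fix $\z$ and let $\pi$ be a density of $P_\z$. The function $\xi$ is absolutely continuous in $x_1$, with derivative $D(\x)=4\int\sign(x_2-y)\pi(x_1,y)\,dy$. For almost every $x_1$, $D$ is absolutely continuous in $x_2$, with derivative $8\pi$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. If $\xi=0$ almost everywhere on $\{\pi>0\}$, the same is therefore true of $D$, and then of $\pi$. This is impossible.
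\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

We treat $w\equiv1$ and $w=\hat w$ together. For $\delta=\pm1$ and a given cube $Q$, put $\Cc^\delta:=\{W=\delta\}$, $\Sc^\delta:=\Sc_Q\cap\Cc^\delta$ and $\Tc^\delta:=\Tc_Q\cap\Cc^\delta$. A subscript $\x$ denotes the section of a set at $\x$. We ignore ties and the horizontal and vertical lines through pilot points, which are null for every $P_\z$.

\begin{lem}
\label{lem:pilot}
There is an event $E_n$, determined by the pilot sample and of probability at least $1-1/n$, on which the following holds for all $Q$, $\z\in Q$ and $\delta$.
\begin{itemize}
\item[(a)] $\Sc^\delta$ is a disjoint union of at most $Cn^\nu$ products of two rectangles.
\item[(b)] Each $\Tc^\delta_\x$ is a disjoint union of at most $C\log n$ rectangles, and $G_\z(\Tc_\x^\delta)\le Cn^{-\nu}\log^3n$.
\item[(c)] $0\le\hat w\le\log n$ and $\hat wf_\Z\le1/\sigma^2$. For every $\varepsilon>0$, $\hat wf_\Z\to(1-\tau^2)/\sigma^2$ uniformly on $E_n$ and on $\{f_\Z\ge\varepsilon\}$, when $P$ is fixed.
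\end{itemize}
\end{lem}

\begin{proof}
Let $N:=n_0h_0^p\asymp n^\nu/\log n$. Let $\hat G_Q(R)$ be the number of pilot points of $Q$ in $R$, divided by $N$. Its mean is $\bar G_Q(R):=h_0^{-p}\int_QG_\z(R)\,d\z$. Boxes of $\Rb^{2+p}$ form a Vapnik--Chervonenkis class. The relative deviation inequalities~\cite[Theorem~5.1]{bbl} show that, with probability at least $1-1/n$, all $Q$ and $R$ satisfy
\begin{equation}
|\hat G_Q(R)-\bar G_Q(R)|\le C\Big\{\sqrt{\bar G_Q(R)\log n/N}+\log n/N\Big\}.
\label{vc}
\end{equation}
This is the event $E_n$. It implies $N_Q\le CN$.

(a) A child holds at most half of the pilot points of its parent, so the tree has at most $C\log n$ levels. Let $I$ be an internal node with $k_I$ pilot points. Their second coordinates cut $\Rb$ into $k_I+1$ open intervals $J$. The separated pairs with $I(\x,\x')=I$ form the disjoint union of the sets $(I'\times J)\times(I''\times J')$. Here $I',I''$ are the two children in either order, and $J'$ is the half-line above $J$ or the one below it. On each such set $W$ is constant. Leaves give no separated pair. The number of sets is at most $\sum_I4(k_I+1)\le CN_Q\log n\le Cn^\nu$.

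(b) The section of $\Tc_Q$ at $\x$ has one rectangle for each node $I$ containing $x_1$. For a leaf, it is $I\times\Rb$. For an internal node, it is $I''\times J$, where $x_1\notin I''$ and $x_2\in J$. These rectangles are disjoint and contain no pilot point. Intersecting with $\Cc^\delta_\x$ turns each into at most two rectangles. If $R$ is one of them, (\ref{vc}) gives $\bar G_Q(R)\le C\log n/N$. Since $G_\z(R)\ge0$, (\ref{rect}) and (\ref{proj}) yield
\[
G_\z(R)\le\Pi_{h_0}[G_\cdot(R)](\z)+Ch_0^s\le C\bar G_Q(R)+Ch_0^s\le Cn^{-\nu}\log^2n,
\]
because $h_0^s\le h_0^t\asymp n^{-\nu}$.

(c) By (\ref{rect}) and (\ref{vc}), $\|\hat G_Q-G_\z\|_\square\le Cn^{-c}$. In particular $|\hat f_Q-f_\Z(\z)|\le Cn^{-c}$. If $\hat P_Q$ is the empirical law of the pilot points, it follows that $\hat f_Q\|\hat P_Q-P_\z\|_\square\le Cn^{-c}$. Hence, also when $N_Q=0$,
\[
\hat f_Q|\hat\tau_Q-\tau(\z)|+|\hat f_Q\hat\sigma_Q^2-f_\Z(\z)\sigma^2(\z)|\le Cn^{-c}.
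\]
The denominator in (\ref{what}) thus lies between $f_\Z\sigma^2$ and $f_\Z\sigma^2+2/\log n$. It is also at least $1/\log n$. All the claims follow.
\end{proof}

From now on, expectations are conditional on a pilot sample in $E_n$. Write $O_i:=(\X_i,\Z_i)$.

\begin{lem}
\label{lem:U}
Let $a_1,a_{-1}$ satisfy $\|a_\delta\|_s\le C$, and set $\Gamma_0(\x,\z):=w(\z)\sum_\delta a_\delta(\z)G_\z(\Cc^\delta_\x)$. Then
\[
\frac1{n_1(n_1-1)}\sum_{i,j>n_0;\,i\ne j}V_{ij}\,a_{W_{(i,j)}}(\Z_i)=\EE\Gamma_0+\frac2{n_1}\sum_{i>n_0}\{\Gamma_0(O_i)-\EE\Gamma_0\}+R_n,
\]
where $(\EE R_n^2)^{1/2}\le C\varepsilon_n$ and
\[
\varepsilon_n:=\|w\|_\infty\big\{n^\nu h_1^{2s}+h_2^s\log n+n^{-1/2}h_1^s\log n+n^{-r}\log^{-3/2}n\big\}.
\]
\end{lem}

\begin{proof}
Denote the summand by $\Gamma(O_i,O_j)$. We bound the three parts of its Hoeffding decomposition.

\emph{Mean.} The dyadic partitions are nested, so that
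\[
\EE\Gamma=\sum_{Q,\delta}\int_Q\!\int_Qw(\z)a_\delta(\z)\big\{K_{h_1}(\z,\z')\,G_\z\otimes G_{\z'}(\Sc^\delta)+K_{h_2}(\z,\z')\,G_\z\otimes G_{\z'}(\Tc^\delta)\big\}\,d\z'd\z,
\]
whereas $\EE\Gamma_0=\sum_{Q,\delta}\int_Qwa_\delta\,G_\z\otimes G_\z(\Sc^\delta\cup\Tc^\delta)\,d\z$.

Take one product $R\times R'$ in $\Sc^\delta$, and put $u=a_\delta G_\cdot(R)$ and $u'=G_\cdot(R')$. Up to the constant value of $w$ on $Q$, its contribution to $\EE\Gamma-\EE\Gamma_0$ is
\[
\int_Qu\,(\Pi_{h_1}u'-u')=-\int_Q(u-\Pi_{h_1}u)(u'-\Pi_{h_1}u')=O(h_0^ph_1^{2s}).
\]
For the tight pairs, put $u_\x=G_\cdot(\Tc_\x^\delta)$. Lemma~\ref{lem:pilot}(b) gives $\|u_\x\|_s\le C\log n$. Their contribution is
\[
\int_Qa_\delta(\z)\int(\Pi_{h_2}u_\x-u_\x)(\z)\,G_\z(d\x)\,d\z=O(h_0^ph_2^s\log n).
\]
Summing over the products and the $h_0^{-p}$ cubes gives the first two terms of $\varepsilon_n$.

\emph{Linear part.} We have
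\[
\EE\,\Gamma((\x,\z),O_j)=w(\z)\sum_\delta a_\delta(\z)\big\{\Pi_{h_1}[G_\cdot(\Sc_\x^\delta)]+\Pi_{h_2}[G_\cdot(\Tc_\x^\delta)]\big\}(\z).
\]
By symmetry of the sets and kernels, $\EE\,\Gamma(O_j,(\x,\z))$ is the same expression with $a_\delta$ inside the projections. The function $G_\cdot(\Sc^\delta_\x)=G_\cdot(\Cc^\delta_\x)-u_\x$ has norm at most $C\log n$. By (\ref{proj}), both expectations are within $C\|w\|_\infty h_1^s\log n$ of $\Gamma_0(\x,\z)$. The centered average of these errors gives the third term.

\emph{Degenerate part.} Its variance is at most $Cn^{-2}\EE\Gamma^2$. By (\ref{proj}), Lemma~\ref{lem:pilot}(b) and (\ref{tuning}),
\[
\EE\Gamma^2\le C\|w\|_\infty^2\big(h_1^{-p}+h_2^{-p}n^{-\nu}\log^3n\big)\le C\|w\|_\infty^2\,n^{2-2r}\log^{-3}n.\qedhere
\]
\end{proof}

The definitions of $r$ and $\nu$ give
\[
\frac tp(2+\nu-2r)=r,\qquad
\frac{4t}p(1-r)-\nu-r=\frac{t\,(p^2-pt-4t^2)}{p(t+p)(2t+p)}\ge0 .
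\]
Since $6t/p<3$, both $h_2^t$ and $n^\nu h_1^{2t}$ are $O(n^{-r}\log^3n)$. Replacing $t$ by $s>t$ gains a power of $n$. Therefore
\begin{equation}
\varepsilon_n=o(n^{-1/2})\ \text{ if }s>s_*,\ \|w\|_\infty\le\log n;
\qquad
\varepsilon_n=O(n^{-r}\log^4n)\ \text{ if }s\le s_*,\ w\equiv1.
\label{eps}
\end{equation}

We now turn to $\hat\beta$, in either case of (\ref{eps}). The bounds below are uniform over $\Pc(s,L)$ if $w\equiv1$, and hold for fixed $P$ if $w=\hat w$. By R1 and Lemma~\ref{lem:pilot}(c), $wf_\Z$ is bounded and the eigenvalues of $\int wf_\Z^2\psibm\psibm^T$ are bounded away from zero. Put
\[
\bar L_n(\beta):=\int wf_\Z^2\sum_\delta\frac{1+\delta\tau}2\,\ell_\beta(\delta,\cdot).
\]
Lemma~\ref{lem:U} applies to $\ell_\beta(\delta,\cdot)$ and its derivatives in $\beta$. It shows that $L_n-\bar L_n$ and its Hessian are $o_P(1)$ at each $\beta$. Since $\EE|V_{ij}|\le C\|wf_\Z\|_\infty$, their Lipschitz constants on $\Bc$ are $O_P(1)$. The convergence is thus uniform on $\Bc$.

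Pinsker's inequality and $g'>0$ give
\[
\bar L_n(\beta^*)-\bar L_n(\beta)\ge\frac12\int wf_\Z^2\{g(\psibm^T\beta)-\tau\}^2\ge c|\beta-\beta^*|^2 .
\]
As $\lambda_n\to0$, $\hat\beta$ is consistent. Moreover,
\begin{equation}
-\ddot{\bar L}_n(\beta^*)=\int wf_\Z^2\,\frac{\dot\tau\dot\tau^T}{1-\tau^2},
\label{hess}
\end{equation}
and the third derivatives of $\bar L_n$ are bounded. With probability tending to one, the eigenvalues of $-\ddot L_n$ are therefore bounded away from zero on the segment $[\beta^*,\hat\beta]$. Comparing the penalized criterion at its endpoints yields
\[
c|\hat\beta-\beta^*|^2\le\big(|\dot L_n(\beta^*)|+\sqrt{p'}\lambda_n\big)|\hat\beta-\beta^*| .
\]
Finally, $\partial_\beta\ell_{\beta^*}(\delta,\cdot)=\dot\tau(\delta-\tau)/(1-\tau^2)$. For this choice of $a_\delta$, $2\Gamma_0=wf_\Z\dot\tau\xi/(1-\tau^2)$ is bounded and centered. Lemma~\ref{lem:U} gives
\begin{equation}
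\dot L_n(\beta^*)=\frac1{n_1}\sum_{i>n_0}\frac{wf_\Z\dot\tau}{1-\tau^2}(\Z_i)\,\xi(\X_i,\Z_i)+O_P(\varepsilon_n).
\label{score}
\end{equation}
Hence $|\hat\beta-\beta^*|=O_P(n^{-1/2}+\varepsilon_n+\lambda_n)$, and (\ref{eps}) concludes the proof. $\Box$

\section{Proof of Theorem~\ref{thm:AN}}

By~\ref{app:rate}, $\hat\uu:=n^{1/2}(\hat\beta-\beta^*)$ is bounded in probability for both choices of $w$. By Lemma~\ref{lem:pilot}(c), $\int(wf_\Z-v)^2f_\Z\to0$ uniformly on $E_n$. Since $\xi$ is bounded and centered given $\Z$, replacing $wf_\Z$ by $v$ in (\ref{score}) costs $o_P(n^{-1/2})$. Adding the pilot observations then costs the same, because $n_0/n\to0$. Thus
\[
n^{1/2}\dot L_n(\beta^*)=\frac1{\sqrt n}\sum_{i=1}^n\frac{v\dot\tau}{1-\tau^2}(\Z_i)\,\xi(\X_i,\Z_i)+o_P(1)\ \leadsto\ \Wb .
\]
By (\ref{hess}), $-\ddot L_n$ tends in probability to the positive definite matrix $\Hb_v$, uniformly on shrinking neighborhoods of $\beta^*$. Uniformly for $\uu$ in compact sets,
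\begin{equation}
n\{L_n(\beta^*+n^{-1/2}\uu)-L_n(\beta^*)\}=n^{1/2}\dot L_n(\beta^*)^T\uu-\tfrac12\uu^T\Hb_v\uu+o_P(1).
\label{quad}
\end{equation}
As in Knight and Fu~\cite{knightfu}, $n\lambda_n(|\beta^*+n^{-1/2}\uu|_1-|\beta^*|_1)$ converges uniformly on compact sets to the penalty in (\ref{limit}). The limit criterion has a unique maximizer, $\beta^*$ is interior to $\Bc$, and $\hat\uu=O_P(1)$. The argmax theorem~\cite[Section~5.9]{vdv} gives (\ref{limit}).

If $\mu=0$, the first-order condition gives $\dot L_n(\hat\beta)=O_P(\lambda_n)=o_P(n^{-1/2})$. Hence $\hat\uu=\Hb_v^{-1}n^{1/2}\dot L_n(\beta^*)+o_P(1)$, which is (\ref{linear}) when $w=\hat w$. In that case, (\ref{quad}) shows that $2n\{L_n(\hat\beta)-L_n(\beta^*)\}=\hat\uu^T\Ib\hat\uu+o_P(1)\leadsto\chi^2_{p'}$. $\Box$

\section{Proof of Theorem~\ref{thm:eff}}

Constants may depend on $P$ in this appendix. We use a standard characterization of H\"older spaces~\cite[Section~1.11]{triebel}. If $s$ is not an integer and $k>s$ is an integer, then $\|u\|_s$ is equivalent to $\|u\|_\infty+\sup|\Delta_\y^ku(\z)|/|\y|^s$. Here $\Delta^k_\y$ is the $k$-th difference with step $\y$, and the supremum is over segments $[\z,\z+k\y]\subset\Zc$.

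We first show that $u(\z)=\int\Psi\,dP_\z^{\otimes q}$ satisfies $\|u\|_s\le C$ for every elementary $\Psi$. Take $k=q\lceil s\rceil$. By the Leibniz rule for differences, $\Delta^k_\y u(\z)$ is a sum of a bounded number of terms $\int\Psi\,d\pi_1\cdots d\pi_q$. In each of them, $\pi_a$ is a difference of $P_\cdot$ of order $k_a$ along the segment, and $\sum_ak_a=k$. Some $k_a$ is at least $\lceil s\rceil$, and then $\|\pi_a\|_\square\le C|\y|^s$ by (\ref{rect}). The other measures have total variation at most $2^k$. The claim follows from (\ref{elem}).

Consequently, the functions $\sigma^2$, $\z\mapsto\int_R\xi(\x,\z)P_\z(d\x)$ and
\[
\kappa(\z):=\iint W(\x,\x')\xi(\x,\z)\xi(\x',\z)\,P_\z(d\x)P_\z(d\x')
\]
have bounded $\|\cdot\|_s$ norms, uniformly in the rectangle $R$. For small $\uu$, put
\[
d_\uu:=g(\psibm^T(\beta^*+\uu))-\tau,\qquad
\eta_\uu:=\frac{2d_\uu}{\sigma^2+\sqrt{\sigma^4+4\kappa d_\uu}},\qquad
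\frac{dP^\uu}{dP}(\x,\z):=1+\eta_\uu(\z)\xi(\x,\z).
\]
By Lemma~\ref{lem:sigma}, $\|\eta_\uu\|_s\le C|\uu|$. So $P^\uu$ is a probability law, with the same $f_\Z$ and with uniformly $s$-H\"older conditional distribution functions. Its conditional Kendall's tau is $\tau+\eta_\uu\sigma^2+\eta_\uu^2\kappa=\tau+d_\uu$. Hence $P^\uu\in\Pc(s,L')$, with parameter $\beta^*+\uu$.

We have $dP^\uu/dP=1+\uu^T\dot\tau\xi/\sigma^2+O(|\uu|^2)$ uniformly, which gives differentiability in quadratic mean. The stated inequality is the local asymptotic minimax theorem for this parametric family~\cite[Theorem~8.11]{vdv}. The influence function in (\ref{linear}) is $\Ib^{-1}$ times the score. By Le Cam's third lemma, $n^{1/2}(\hat\beta-\beta^*-\uu_n)\leadsto\Nc(0,\Ib^{-1})$ under $P^{\uu_n}$ whenever $\uu_n=O(n^{-1/2})$. This proves equality. $\Box$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

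We place many small components along the diagonal. The parameter affects only the dependence inside the light ones, so it is visible only when two observations fall in the same light component. Heavy components produce many more such couples and hide this signal.

\subsection*{Step 1: a family of laws}

This step is valid for every $s>0$, and its constants do not depend on $L$ or on the parameters $\alpha,h,H,J,D$ below. Let $\varphi\ge0$ be smooth, supported in $(-1,1)^p$, with $\sum_{k\in\mathbb Z^p}\varphi(\cdot-k)=1$. For a negative power of two $h$ and $k\in\{0,\dots,1/h\}^p$, put
\[
\varphi_{h,k}(\z):=\varphi(\z/h-k),\qquad
S_h(\z,\z'):=\sum_k\varphi_{h,k}(\z)\varphi_{h,k}(\z'),\qquad M_h:=\lceil h^{-s}\rceil .
\]
At most $2^p$ of the $\varphi_{h,k}$ are nonzero at a point. Hence $S_h\le1$ and $S_h(\z,\z)\ge2^{-p}$.

Take $\alpha>0$ small, two scales $h,H$, an integer $J\ge1$, and a multiple $D$ of $M_hM_H$. Each component $a$ has a mass $m_a(\z)$ and a label $d_a\in\{1,\dots,D\}$.
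\begin{itemize}
\item \emph{Heavy components} are indexed by $(j,k,i)$, with $j\le M_H$ and $i\le J$. Their mass is $\alpha\varphi_{H,k}/(JM_H)$. Their label lies in the $j$-th of $M_H$ consecutive equal blocks of $\{1,\dots,D\}$.
\item \emph{Light components} are indexed by $(j,k)$, with $j\le M_h$. Their mass is $\alpha\varphi_{h,k}/M_h$. Their label lies in the $j$-th of $M_h$ consecutive equal blocks, and they carry a sign $\omega_a=\pm1$.
\end{itemize}
Each type has total mass $\alpha$ at every $\z$.

Fix $\beta_0$ interior to $\Bc$ and a unit vector $\mathbf e$. Put $\Delta:=c_0\alpha^2/M_h$. For $\theta\in\{0,1\}$, set $\beta_\theta:=\beta_0+\theta\Delta\mathbf e$, $\tau_\theta:=g(\psibm^T\beta_\theta)$ and
\begin{equation}
b_\theta(\z)^2:=\frac{2^{-p-1}+2\pi^2\alpha^{-2}M_h\{\tau_\theta(\z)-\tau_0(\z)\}}{S_h(\z,\z)} .
\label{b}
\end{equation}
For a small constant $c_0$, the numerator lies in $[2^{-p-2},2^{-p}]$ and has bounded $\|\cdot\|_s$ norm. We take the positive root, so $0<b_\theta\le1$.

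Let $\Z$ be uniform. Given $\Z=\z$, choose component $a$ with probability $m_a(\z)$, and set $\X=(d_a,d_a)+\mathbf Y$ with $\mathbf Y\in[0,1]^2$. For a heavy component, $\mathbf Y$ is uniform. For a light one, it has density
\[
1+\omega_ab_\theta(\z)\chi(\y),\qquad \chi(\y):=\sin\{2\pi(y_1-y_2)\}.
\]
With the remaining probability $1-2\alpha$, draw $\X\in[0,1]^2$ from a \emph{background} Gaussian copula with Kendall's tau $\vartheta(\z)$, chosen below.

Suppose that the labels are distinct. We check that this law is in $\Pc(s,L)$, with parameter $\beta_\theta$.

\emph{Kendall's tau.} The function $\chi$ changes sign when its arguments are exchanged, so $\iint W(\y,\y')\chi(\y)\,d\y\,d\y'=0$. Expanding the sine gives
\[
\iint W(\y,\y')\chi(\y)\chi(\y')\,d\y\,d\y'=2\Big\{\int_0^1\!\!\int_0^1\sign(y-y')\sin(2\pi y)\cos(2\pi y')\,dy\,dy'\Big\}^2=\frac1{2\pi^2}.
\]
Kendall's tau inside a light component is thus $b_\theta^2/(2\pi^2)$. Points in different squares are concordant, and the squared light masses sum to $\alpha^2S_h(\z,\z)/M_h$. By (\ref{b}),
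\[
1-\tau=(1-2\alpha)^2(1-\vartheta)+\rho-(\tau_\theta-\tau_0),\qquad
\rho(\z):=\alpha^2\Big\{\frac{S_H(\z,\z)}{JM_H}+\frac{S_h(\z,\z)}{M_h}-\frac{2^{-p-2}}{\pi^2M_h}\Big\}.
\]
Define $\vartheta$ by $(1-2\alpha)^2(1-\vartheta)=1-\tau_0-\rho$. Then $\tau=\tau_\theta$, and $\vartheta$ does not depend on $\theta$, the labels or the signs. Scaling gives $\|\rho\|_s\le C\alpha^2$. For small $\alpha$, $\vartheta$ therefore stays in a fixed compact subset of $(-1,1)$, and $\|\vartheta\|_s\le C$.

\emph{Smoothness.} The derivative of a bivariate normal distribution function in its correlation is the normal density~\cite{plackett}. On that compact set, all derivatives of the Gaussian copula in $\vartheta$ are hence bounded uniformly in $\x$. The background contributes a bounded norm to $F(\x|\cdot)$.

Let $d=\lfloor\min(x_1,x_2)\rfloor$. Components with $d_a<d$ contribute their full mass to $F(\x|\z)$, and those with $d_a>d$ contribute nothing. For each type, the total mass of a block is constant in $\z$, so only the block containing $d$ matters. The heavy block contributes $\alpha M_H^{-1}\sum_kc_k\varphi_{H,k}$, and the light block contributes $\alpha M_h^{-1}\sum_k(c_k'+c_k''b_\theta)\varphi_{h,k}$, with coefficients in $[-1,1]$ that do not depend on $\z$. Apart from the square root of the numerator of (\ref{b}), these sums involve only dilations by $1/H$ or $1/h$ of functions with bounded derivatives. Their norms are at most $CH^{-s}$ and $Ch^{-s}$. Both contributions have norm at most $C\alpha$, which proves the claim for large $L$.

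\subsection*{Step 2: the two mixtures are close}

Now $s\le s_*$, $r=r(s)$ and $\nu=s/(s+p)$. Constants may depend on $\alpha$. Take $J=\lceil\log n\rceil$, $H^p\asymp n^{\nu-1}$ and $h^s\asymp n^{-r}(\log n)^{-1/2}$. Then
\begin{equation}
M_H\asymp nH^p\asymp n^\nu,\qquad
h^{2s+p}\asymp n^{-2-\nu}(\log n)^{-1-p/(2s)},\qquad
(h/H)^p\le Cn^{-p/(2s+p)}.
\label{scales}
\end{equation}
Draw all labels and signs independently and uniformly from their ranges. Choose $D$ so large that the labels are distinct with probability at least $1-1/n$. Conditioning on this event changes any law by at most $1/n$ in total variation, so we work without conditioning.

Replace the sample by a Poisson process with intensity $2nP$, and let $\mathbb M_\theta$ be its law after averaging over labels and signs. We show that $\|\mathbb M_0-\mathbb M_1\|_{TV}\to0$.

The process is the union of the background and of one \emph{cluster} per component, all independent. The background does not depend on $\theta$ and can be dropped. Cluster $a$ has a Poisson size with mean $n_a:=2n\int m_a$. A \emph{couple} is a cluster of exactly two points with $|\z-\z'|_\infty\le2h$. Every light cluster of size two is a couple. Call a component \emph{quiet} if its cluster is empty or a couple.

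We give the statistician more information, in two parts. The first part, $\mathcal F$, lists the components that are not quiet together with their clusters. The second is the set of all couples, without the components they come from.

Heavy clusters do not depend on $\theta$. Neither do light clusters of size one, after averaging over $\omega_a$. The two laws of $\mathcal F$ thus agree unless some light cluster has three points or more. By (\ref{scales}), this has probability at most
\begin{equation}
\sum_{a\text{ light}}n_a^3\le Cn(nh^{s+p})^2\le C(h/H)^p\to0 .
\label{triples}
\end{equation}
For fixed $(j,k)$, the $J$ heavy components $(j,k,i)$ contain in total a Poisson number of points, with mean at most $CnH^p/M_H\le C$. This number exceeds $J/2$ with probability at most $Ce^{-2J}\le Cn^{-2}$. There are $O(n)$ indices $(j,k)$. With probability tending to one, at least $J/2$ of these components are therefore quiet for every $(j,k)$. Fix such a value of $\mathcal F$.

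Order the two points of each couple at random. A couple is then a point $(d,\z,\z',\y,\y')$ of a space whose measure (counting times Lebesgue) is at most $CDh^p$. On this space, define
\[
\Lambda_a:=2n^2m_a(\z)m_a(\z')\,\PP(d_a=d)\times
\begin{cases}1&a\text{ heavy},\\ 1+b_\theta(\z)b_\theta(\z')\chi(\y)\chi(\y')&a\text{ light}.\end{cases}
\]
Cluster $a$ is empty with probability $e^{-n_a}$, and is a couple with density $e^{-n_a}\Lambda_a$. Given $\mathcal F$, the quiet clusters are thus independent, and each is a Poisson process of couples with intensity $\Lambda_a$, conditioned to have at most one element. Removing these conditionings costs at most $\sum_a(\int\Lambda_a)^2$ in total variation.

For light components, $\int\Lambda_a=n_a^2/2$, and their part of the sum tends to zero by (\ref{triples}). There are at most $CJn$ heavy components, each with $\int\Lambda_a\le C(h/H)^p/J^2$. Their part is at most $Cn^{1-2p/(2s+p)}$, which tends to zero because $2s<p$.

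It remains to compare two Poisson processes with intensities $\Lambda+\Lambda^0$ and $\Lambda+\Lambda^1$. Here $\Lambda$ and $\Lambda^\theta$ are the sums of $\Lambda_a$ over the quiet heavy and the quiet light components. On the space of couples, $S_H(\z,\z')\ge2^{-p}-Ch/H\ge2^{-p-1}$. Hence
\[
\Lambda\ge\frac{cn^2}{JM_HD},\qquad 0\le\Lambda^\theta\le\frac{Cn^2}{M_hD}.
\]
By (\ref{scales}),
\[
\int\big(\sqrt{\Lambda+\Lambda^1}-\sqrt{\Lambda+\Lambda^0}\big)^2\le\int\frac{(\Lambda^1-\Lambda^0)^2}{\Lambda}
\le\frac{Cn^2h^pJM_H}{M_h^2}\le C(\log n)^{-p/(2s)}\to0 .
\]
The Hellinger affinity of Poisson processes with intensities $A$ and $B$ is $\exp\{-\frac12\int(\sqrt A-\sqrt B)^2\}$. Thus $\|\mathbb M_0-\mathbb M_1\|_{TV}\to0$, uniformly in $\beta_0$.

With probability tending to one, the process has at least $n$ points, and $\tilde\beta_n$ can be computed from $n$ of them chosen at random. No estimate is at distance less than $\Delta/2$ from both $\beta_0$ and $\beta_1$. Averaged over a fair choice of $\theta$, distinct labels and signs, the probability of an error of at least $\Delta/2$ is therefore at least $1/2-o(1)$. Since $\Delta\asymp n^{-r}(\log n)^{-1/2}$, this proves (\ref{minimax}).

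\subsection*{Step 3: a fixed law}

We superpose infinitely many copies of the construction, in the spirit of Ritov and Bickel~\cite{ritovbickel}. Layer $i\ge1$ has mass parameter $\alpha2^{-i}$ and the scales of Step~2 for a sample size $n^{(i)}$. Write $M^{(i)}$ and $\Delta_i$ for its values of $M_h$ and $\Delta$. The layers occupy consecutive disjoint ranges of labels.

Given $\theta_1,\theta_2,\ldots\in\{0,1\}$, put $\beta^{(i)}:=\beta_0+\sum_{j\le i}\theta_j\Delta_j\mathbf e$. In layer $i$, use (\ref{b}) with $g(\psibm^T\beta^{(i)})-g(\psibm^T\beta^{(i-1)})$ in place of $\tau_\theta-\tau_0$. Define the background with the sum of the functions $\rho$ of all layers. The bounds of Step~1 are summable and the differences telescope. The resulting law is in $\Pc(s,L)$, with parameter $\lim_i\beta^{(i)}$.

Choose $n^{(i)}$ recursively, so large that three conditions hold. The total variation distance of Step~2 for layer $i$ is at most $1/i$; $\Delta_i/2\ge(n^{(i)})^{-r}/\log n^{(i)}$; and $(n^{(i-1)})^2/M^{(i)}\le2^{-i}$ for $i\ge2$. Draw the $\theta_i$ as independent fair coins, and draw distinct labels and signs independently in each layer.

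Fix $i$ and condition on all $\theta_j$ with $j\ne i$. Consider the Poisson process with intensity $2n^{(i)}P$. The background and the layers $j<i$ do not depend on $\theta_i$. A layer $j>i$ depends on $\theta_i$ only through light clusters with at least two points. These occur with probability at most $4(n^{(i)})^2/M^{(j)}\le2^{2-j}$. The two mixtures for $\theta_i=0$ and $\theta_i=1$ are thus at total variation distance $o(1)$ as $i\to\infty$.

As in Step~2, the prior mean of $\PP_P(|\tilde\beta_{n^{(i)}}-\beta^*|\ge\Delta_i/2)$ is at least $1/2-o(1)$. By the reverse Fatou lemma, its upper limit is at least $1/2$ for some $P$. $\Box$

\section{Proof of Proposition~\ref{prop:single}}

Take $\Z$ uniform, and divide the numerator and denominator of $\hat\tau_h$ by $n^2h^p$. The denominator then has mean $1+o(1)$ and variance $O(n^{-1}+n^{-2}h^{-p})$, so it tends to one in probability.

\emph{Variance.} Let $\X$ be independent of $\Z$ and follow the Gaussian copula with Kendall's tau $g(\beta_0)$. The degenerate part of $W$ has a variance $\zeta>0$. Otherwise $W$ would coincide almost everywhere on $(0,1)^4$ with its additive part, which is continuous. Given the covariates, and if the denominator is nonzero, $\hat\tau_h=\sum_{i<j}c_{ij}W_{(i,j)}$ with $\sum c_{ij}=1$. With probability at least $1/2$, this holds with at most $Cn^2h^p$ nonzero coefficients. By the Hoeffding decomposition and the Cauchy--Schwarz inequality, the conditional variance is then at least $\zeta\sum c_{ij}^2\ge c/(n^2h^p)$.

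\emph{Bias.} Use Step~1 of~\ref{app:lower} with $J=1$ and both scales equal to a power of two $h'\in(\varepsilon h/2,\varepsilon h]$. Fix $\alpha$, distinct labels and signs. The two laws have Kendall's taus that differ by at least $c_1/M_{h'}$. Couple the two samples so that they have the same covariates and components, and the same responses outside the light components. Then $W_{(i,j)}$ can differ only when $i$ and $j$ share a light component. This has probability $\sum_{a\text{ light}}(\int m_a)^2\le Ch'^p/M_{h'}$.

The normalized numerators therefore differ in $L^1$ by at most $C\varepsilon^p/M_{h'}$, and the denominators coincide. For a small fixed $\varepsilon$, the two estimates are within $c_1/(2M_{h'})$ of each other with probability at least $1/2$. On this event one of them has an error of at least $c_1/(4M_{h'})\ge ch^s$. One of the two mean squared errors is thus at least $ch^{2s}$.

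Finally, $\max(h^{2s},n^{-2}h^{-p})\ge n^{-4s/(2s+p)}$ for every $h>0$. $\Box$

\end{document}
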